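# A Short Primal Proof of the Convex Program for Neural Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based generative models depend on a neural estimate of the score of the data distribution. Zhang and Pilanci showed that univariate score matching with a two-layer network and weight decay has the same optimal value as an explicit convex program. Their proof dualizes twice and treats ReLU and absolute value activations separately. We give one elementary argument for both activations, with no duality and no imported lemma. The loss sees each neuron as a multiple of a convex combination of two columns of the program, which gives the equality of values. A sum of secant slopes shows that the value is finite. The argument also lowers the required width from $4n$ (ReLU) or $2n$ (absolute value) to $n-1$, where $n$ is the sample size.

## 1 Introduction

Score-based diffusion models [1] generate samples by following a noisy dynamics driven by the score $\nabla_x\log p(x)$. The density $p$ is unknown, so the score is replaced by a network fitted to finitely many samples. To know what such a model generates, one has to understand the optimum of this non-convex fitting problem.

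The main theorem of Zhang and Pilanci [2, Theorem 3.1] identifies the optimum for two-layer networks on the line, through an $\ell_1$-penalized quadratic program. Their proof rescales the neurons, forms a dual with infinitely many constraints, reduces these to finitely many, checks feasibility, and dualizes again. It does this once for each activation. We consider the following question:

<p align="center"><b>Can the convex program be read directly off the network?</b></p>

It can. Slide the kink of one neuron along the line, and record the neuron's centered values on the data together with the sum of its derivatives there. This record is affine between consecutive data points and constant outside their range. The endpoints of its pieces are exactly the columns of the convex program. Every network therefore yields a point of the program that costs no more, and every point of the program yields a network whose loss is arbitrarily close to its cost.

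## 2 Background

Hyvärinen [3] showed that, under regularity conditions, fitting a score in mean square amounts to minimizing
$$\mathbb E\Big[\operatorname{tr}\nabla_x s_\theta(x)+\tfrac12\|s_\theta(x)\|_2^2\Big].$$
Denoising score matching [4] avoids the derivative term by regressing on perturbed data.

For losses that depend only on fitted values, it is classical that the knots of a linear spline with a total variation penalty on its slope can be placed at the data [5]. Versions for networks appear in [6, 7, 8], alongside the general convex reformulations of [9, 10]. We apply this idea to a loss that also contains derivatives, and which therefore jumps when a kink crosses a sample. We know of no earlier proof of the score matching theorem other than the one in [2]. Appendix A compares the two proofs and credits the ingredients.

Section 3 states the main theorem and its multivariate companion. Section 4 treats the denoising objective, and Section 5 concludes. The complete proof of the main theorem is in Appendices C.1 and C.2.

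**Notation.** We write $\mathbf 1$ for the all-ones vector, $\Pi=I-\frac1n\mathbf 1\mathbf 1^T$ for the centering projection, and $A_k$ for column $k$ of $A$. Scalar functions act on vectors entrywise. As in [2], $\operatorname{sign}(0)=1$, and the derivative of the activation is $\sigma'(t)=\mathbb 1\{t\ge0\}$ for ReLU and $\sigma'(t)=\operatorname{sign}(t)$ for absolute value. One-sided limits are written $\varphi(t-)$ and $\varphi(t+)$.

## 3 Score Matching

We fix the training problem in Section 3.1 and give the convex programs in Section 3.2.

### 3.1 Training Problem and Network Architecture

Let $x=(x_1,\dots,x_n)^T\in\mathbb R^n$ be the data, and let $\sigma$ be ReLU or absolute value. A network of width $m$ without skip connection, and its derivative, are
$$s_\theta(\xi)=c_0+\sum_{q=1}^m\alpha_q\sigma(w_q\xi+c_q),\qquad s_\theta'(\xi)=\sum_{q=1}^m\alpha_qw_q\sigma'(w_q\xi+c_q).$$
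The training loss and its optimal value are
$$\mathcal L(\theta)=\sum_{i=1}^n\Big(\tfrac12s_\theta(x_i)^2+s_\theta'(x_i)\Big)+\frac\beta2\sum_{q=1}^m(w_q^2+\alpha_q^2),\qquad p^*=\inf_\theta\mathcal L(\theta).$$

### 3.2 Convex Programs

**Univariate Data.** The program of [2] is
$$f^*=\inf_{y\in\mathbb R^N}F(y),\qquad F(y)=\tfrac12\|Ay\|_2^2+b^Ty+\beta\|y\|_1,\tag{1}$$
with $N=4n$ for ReLU and $N=2n$ for absolute value. The table gives $A$ and $b$, with $j=1,\dots,n$. It also assigns to each column an orientation $\rho_k$ and a kink $t_k^\epsilon$, where $\epsilon>0$.

| $\sigma$ | $k$ | $A_k$ | $b_k$ | $\rho_k$ | $t_k^\epsilon$ |
|---|---|---|---|---|---|
| ReLU | $j$ | $\Pi(x-x_j\mathbf 1)_+$ | $\sum_i\mathbb 1\{x_i\ge x_j\}$ | $+1$ | $x_j$ |
| ReLU | $n+j$ | $\Pi(x-x_j\mathbf 1)_+$ | $\sum_i\mathbb 1\{x_i>x_j\}$ | $+1$ | $x_j+\epsilon$ |
| ReLU | $2n+j$ | $\Pi(x_j\mathbf 1-x)_+$ | $-\sum_i\mathbb 1\{x_i\le x_j\}$ | $-1$ | $x_j$ |
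| ReLU | $3n+j$ | $\Pi(x_j\mathbf 1-x)_+$ | $-\sum_i\mathbb 1\{x_i<x_j\}$ | $-1$ | $x_j-\epsilon$ |
| abs | $j$ | $\Pi\lvert x-x_j\mathbf 1\rvert$ | $\sum_i\operatorname{sign}(x_i-x_j)$ | $+1$ | $x_j$ |
| abs | $n+j$ | $\Pi\lvert x-x_j\mathbf 1\rvert$ | $-\sum_i\operatorname{sign}(x_j-x_i)$ | $-1$ | $x_j$ |

If $y$ has at most $m$ nonzero entries, let $\theta_\epsilon(y)$ be the network with one neuron
$$w=\rho_k\sqrt{|y_k|},\qquad \alpha=\operatorname{sign}(y_k)\sqrt{|y_k|},\qquad c=-w\,t_k^\epsilon\tag{2}$$
for each $y_k\neq0$. The other neurons are zero, and $c_0$ is chosen so that the outputs on the data sum to zero.

**Theorem 3.1.** *Let $\sigma$ be ReLU or absolute value, and let $\beta\ge0$.*

1. *If $m\ge N$, then $p^*=f^*$. For any $m$ and any $y$ with at most $m$ nonzero entries, $\mathcal L(\theta_\epsilon(y))\to F(y)$ as $\epsilon\downarrow0$. For absolute value, $\mathcal L(\theta_\epsilon(y))=F(y)$.*
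2. *If the data points are distinct and $\beta\ge1$, then $f^*$ is finite.*
3. *Whenever $f^*$ is finite, $F$ has a minimizer with at most $n-1$ nonzero entries, and $p^*=\min_yF(y)$ for every $m\ge n-1$.*

*Proof.* See Appendix C.2. ∎

This contains Theorem 3.1 of [2], which assumes $m\ge N$ and $\beta\ge1$, together with its reconstruction of the network. The proof in [2] also takes the data to be distinct, and Appendix B shows that neither hypothesis in part 2 can be dropped. The limit $\epsilon\downarrow0$ for ReLU is likewise present in [2]. Appendix C.3 shows that it is unavoidable, because the ReLU loss may have no minimizer.

**Multivariate Data.** Let $X\in\mathbb R^{n\times d}$ be the data matrix. Following [2], take $\beta=0$ and the bias-free ReLU network $s_\theta(\xi)=\sum_{q=1}^m(u_q^T\xi)_+v_q$. Let $D_1,\dots,D_P$ be the distinct matrices $\operatorname{diag}(\mathbb 1\{Xu\ge0\})$ for $u\in\mathbb R^d$, and put $\mathcal K_i=\{u:(2D_i-I)Xu\ge0\}$.

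**Theorem 3.2.** *Suppose that $\mathcal K_i-\mathcal K_i=\mathbb R^d$ for every $i$, and that $m\ge Pd$. Then the empirical score matching loss takes the same set of values as*
$$\frac12\Big\|\sum_{i=1}^PD_iXW_i\Big\|_F^2+\sum_{i=1}^P\operatorname{tr}(D_i)\operatorname{tr}(W_i),\qquad W_i\in\mathbb R^{d\times d}.$$

*Proof.* See Appendix C.4. ∎

This recovers [2, Theorem 3.2] under the same assumption on the cones, with half the width.

## 4 Denoising Score Matching

The denoising objective is a squared loss, so the same arguments apply with the derivative term deleted. In this section the inputs are the perturbed samples.

**Univariate Data.** Let $l\in\mathbb R^n$ be the labels. Let $A'$ consist of the first and third blocks of $n$ columns of $A$ for ReLU, and of the first block for absolute value.

**Theorem 4.1.** *If $\beta>0$ and $m$ is at least the number of columns of $A'$, then*
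$$\min_\theta\ \tfrac12\|s_\theta(x)-l\|_2^2+\frac\beta2\sum_q(w_q^2+\alpha_q^2)=\min_y\ \tfrac12\|A'y-\Pi l\|_2^2+\beta\|y\|_1.$$

*Proof.* See Appendix D. ∎

Replacing $y$ by $-y$ gives the form stated in [2, Theorem 4.1].

**Multivariate Data.** Let $L\in\mathbb R^{n\times d}$ be the label matrix. The next statement recovers [2, Theorem 4.2].

**Theorem 4.2.** *In the setting of Theorem 3.2,*
$$\min_\theta\tfrac12\|s_\theta(X)-L\|_F^2=\min_{W_1,\dots,W_P}\tfrac12\Big\|\sum_iD_iXW_i-L\Big\|_F^2.$$

*Proof.* See Appendix D. ∎

## 5 Conclusion and Future Work

The convex program for univariate score matching follows from tracking one neuron as its kink moves. This also explains the shape of the program. The columns of $A$ come in identical pairs because a kink can approach a sample from two sides, and the two sides give different entries of $b$. It would be useful to characterize the data for which the ReLU loss attains its infimum.

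# Appendix

## A More on Prior Work

The convex programs are due to Zhang and Pilanci [2]. So is the reconstruction (2), apart from the factor $\operatorname{sign}(y_k)$, which their printed formulas omit.

Lemma C.1 is the primal counterpart of their observation that the dual constraints need only be imposed at data points. Used on the network itself, it makes both dual problems and the appeal to strong duality unnecessary. The equality of values then no longer depends on any feasibility check.

Lemma C.2 replaces their two feasibility lemmas for this theorem and is needed only for finiteness. They obtain a feasible dual point from a linear system, with a different system for each activation. Our vector $z$ is the closed-form solution of their absolute value system, and it serves for ReLU as well.

Several ingredients are standard. Moving knots to data points goes back at least to [5], and the description of a neuron by orientation and kink is used in [6]. The passage from weight decay to an $\ell_1$ penalty by the AM–GM inequality is in [11]. Part 3 uses the Carathéodory-type support reduction familiar from the lasso [12], and width bounds of this kind for regression follow from [13]. Grouping neurons by activation pattern in Appendix C.4 follows [2, 10], with a choice of basis in place of their cone decomposition. Every step we need is proved below.

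## B When the Objective Is Unbounded

Let $0\le\beta<1$ and let $x_j$ be a largest data point. In each example, $r>0$ and the unspecified entries of $y$ are zero. For ReLU, $A_j=0$ and $b_j\ge1$, so $y_j=-r$ gives $F(y)\le(\beta-1)r$. For absolute value, $A_j=A_{n+j}$ and $b_j-b_{n+j}\ge2$, so $y_j=-r$, $y_{n+j}=r$ gives $F(y)\le2(\beta-1)r$. In both cases $f^*=-\infty$.

Repeated points can have the same effect when $\beta\ge1$. If $n=2$ and $x_1=x_2$, then $A=0$ and $b_1=2$. Taking $y_1=-r$ gives $F(y)=(\beta-2)r$, which is unbounded below for $\beta<2$.

## C Proofs for Section 3.2

### C.1 Technical Lemmas

For $\rho\in\{+1,-1\}$ and $t\in\mathbb R$, define
$$\varphi_\rho(t)=\begin{pmatrix}\Pi\,\sigma(\rho(x-t\mathbf 1))\\ \rho\sum_i\sigma'(\rho(x_i-t))\end{pmatrix}\in\mathbb R^{n+1},\qquad M=\begin{pmatrix}A\\ b^T\end{pmatrix}.$$
The table says that the columns of $M$ are the values and one-sided limits of $\varphi_\pm$ at the data points:
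$$\begin{aligned}
\text{ReLU:}\quad&M_j=\varphi_+(x_j)=\varphi_+(x_j-),&&M_{n+j}=\varphi_+(x_j+),\\
&M_{2n+j}=\varphi_-(x_j)=\varphi_-(x_j+),&&M_{3n+j}=\varphi_-(x_j-);\\
\text{abs:}\quad&M_j=\varphi_+(x_j)=\varphi_\pm(x_j-),&&M_{n+j}=\varphi_-(x_j)=\varphi_\pm(x_j+).
\end{aligned}\tag{3}$$

**Lemma C.1.** *Every $\varphi_\rho(t)$ is a convex combination of at most two columns of $M$.*

*Proof.* If $t$ is a data point, use (3). Otherwise $t$ lies in an open interval $J$ that is a component of $\mathbb R\setminus\{x_1,\dots,x_n\}$. No $x_i-t$ changes sign on $J$, so $\varphi_\rho$ is affine there.

If $J$ is bounded, $\varphi_\rho(t)$ is a convex combination of the limits at its two ends, which are columns by (3).

If $J$ is unbounded, all the $x_i-t$ have the same sign, so $\sigma(\rho(x-t\mathbf 1))=\gamma(x-t\mathbf 1)$ on $J$ for a constant $\gamma$. Since $\Pi\mathbf 1=0$, the map $\varphi_\rho$ is constant on $J$. It equals its limit at the finite end, which is a column. ∎

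**Lemma C.2.** *Let $x_1<\dots<x_n$, and define $z\in\mathbb R^n$ by*
$$z^Tu=\sum_{i=1}^{n-1}\frac{u_{i+1}-u_i}{x_{i+1}-x_i}\qquad(u\in\mathbb R^n).$$
*Then $\|b-A^Tz\|_\infty\le1$.*

*Proof.* Let column $k$ belong to the data point $x_j$, and put $g(\xi)=\sigma(\rho_k(\xi-x_j))$, so that $A_k=\Pi g(x)$. The slope of $g$ on $[x_i,x_{i+1}]$ is $g'(x_i)$ for $i<j$ and $g'(x_{i+1})$ for $i\ge j$. Since $z^T\mathbf 1=0$,
$$z^TA_k=z^Tg(x)=\sum_{i\ne j}g'(x_i).$$
This is the sum defining $b_k$ without its $i=j$ term, and that term lies in $\{-1,0,1\}$. ∎

### C.2 Proof of Theorem 3.1

**Part 1.** Put $Q(u,\tau)=\frac12\|u\|_2^2+\tau$ for $(u,\tau)\in\mathbb R^n\times\mathbb R$, so that $F(y)=Q(My)+\beta\|y\|_1$.

Given $\theta$, let $a_q=\alpha_q|w_q|$. If $w_q\ne0$, neuron $q$ is $a_q\sigma(\rho(\xi-t))$ with $\rho=\operatorname{sign}(w_q)$ and $t=-c_q/w_q$, and its derivative is $a_q\rho\,\sigma'(\rho(\xi-t))$. Write $\psi_q=\varphi_\rho(t)$. Neurons with $w_q=0$ affect neither $\Pi s_\theta(x)$ nor $s_\theta'$. Splitting $s_\theta(x)$ into its centered part and its mean $\bar s$ therefore gives
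$$\mathcal L(\theta)=Q\Big(\sum_{q:\,w_q\ne0}a_q\psi_q\Big)+\frac n2\bar s^{\,2}+\frac\beta2\sum_q(w_q^2+\alpha_q^2).\tag{4}$$

By Lemma C.1, $\psi_q=M\lambda_q$ for a probability vector $\lambda_q\in\mathbb R^N$. Set $y=\sum a_q\lambda_q$. Then $My=\sum a_q\psi_q$ and
$$\|y\|_1\le\sum_q|a_q|\le\frac12\sum_q(w_q^2+\alpha_q^2).\tag{5}$$
Hence $\mathcal L(\theta)\ge F(y)$, and so $p^*\ge f^*$ for every width $m$.

Conversely, let $y$ have at most $m$ nonzero entries. For the network (2), identity (4) reads
$$\mathcal L(\theta_\epsilon(y))=Q\Big(\sum_ky_k\,\varphi_{\rho_k}(t_k^\epsilon)\Big)+\beta\|y\|_1.$$
By (3), $\varphi_{\rho_k}(t_k^\epsilon)\to M_k$ as $\epsilon\downarrow0$, with equality for absolute value. So $\mathcal L(\theta_\epsilon(y))\to F(y)$, again with equality for absolute value, and $p^*\le F(y)$. When $m\ge N$ this applies to every $y$, giving $p^*=f^*$.

**Part 2.** Relabel the data in increasing order. By Lemma C.2 and $\beta\ge1$,
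$$F(y)\ge\tfrac12\|Ay\|_2^2+z^TAy=\tfrac12\|Ay+z\|_2^2-\tfrac12\|z\|_2^2.\tag{6}$$
Thus $-\frac12\|z\|_2^2\le f^*\le F(0)=0$.

**Part 3.** Let $Y$ be the set of vectors whose nonzero entries index linearly independent columns of $A$. It is a finite union of subspaces on which $A$ is injective. On each of them $F$ is continuous and coercive, so $F$ has a minimizer $y^\star$ over $Y$.

If $y\notin Y$, choose $h\ne0$ supported in the support of $y$ with $Ah=0$. The set
$$\{r\in\mathbb R: y_k(y_k+rh_k)\ge0\text{ for all }k\}$$
is a closed interval that contains $0$ and is not all of $\mathbb R$. On it, $F(y+rh)$ is affine in $r$ and bounded below, so it is smallest at a finite endpoint. At that endpoint $y+rh$ has smaller support than $y$. Repeating this step reaches $Y$ without increasing $F$, so $F(y^\star)=f^*$.

Finally, $\mathbf 1^TA=0$, so $y^\star$ has at most $\operatorname{rank}A\le n-1$ nonzero entries. For $m\ge n-1$, the two bounds proved in part 1 give $f^*\le p^*\le F(y^\star)=f^*$. ∎

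### C.3 The ReLU Infimum Need Not Be Attained

This example is not used in any proof. Take ReLU, $x=(0,1,11)^T$, $\beta=1$ and any $m\ge2$. Then $z=(-1,\,0.9,\,0.1)^T$. The vector whose only nonzero entries are $y_5=0.08$ and $y_8=1.9$ has $Ay=-z$ and $(b-A^Tz)^Ty=-1.9$. Hence
$$p^*=f^*\le0.08-\tfrac12\|z\|_2^2.$$

Suppose that $\mathcal L(\theta)=p^*$, and form $y=\sum a_q\lambda_q$ as in part 1, with the $\lambda_q$ built in Lemma C.1. Then $y$ minimizes $F$ and (5) is an equality, so no cancellation occurs in this sum.

A neuron whose values on the data are not non-increasing is of one of two kinds.

- It has $\rho=+1$, $a_q>0$ and $t<x_n$. Then $\lambda_q$ has positive weight on some $k$ in the first block, so $y_k>0$.
- It has $\rho=-1$, $a_q<0$ and $t>x_1$. Then $\lambda_q$ has positive weight on some $k$ in the third block, so $y_k<0$.

In either case, transfer $y_k$ to coordinate $n+k$. This preserves $Ay$, does not increase $\|y\|_1$, and lowers $b^Ty$ by $|y_k|$, contradicting optimality.

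So every neuron is non-increasing on the data, and hence so is $Ay=\Pi s_\theta(x)$. It follows that $(Ay+z)_2-(Ay+z)_3\ge0.8$. Now (6) gives $F(y)\ge0.16-\frac12\|z\|_2^2>f^*$, a contradiction.

### C.4 Proof of Theorem 3.2

Given a network, let $W_i$ be the sum of $u_qv_q^T$ over the neurons with activation pattern $D_i$. Its output matrix is $\sum_iD_iXW_i$, and the sum of its Jacobian traces over the data is $\sum_i\operatorname{tr}(D_i)\operatorname{tr}(W_i)$. It remains to show that every tuple $(W_1,\dots,W_P)$ arises in this way.

The convex cone $\mathcal K_i$ spans $\mathbb R^d$, so its interior is nonempty and contains a basis $u_{i1},\dots,u_{id}$. At an interior point, the inequality given by each nonzero row of $X$ is strict. A zero row is active in every pattern. Hence each $u_{ik}$ has pattern exactly $D_i$.

Expanding the columns of $W_i$ in this basis gives $W_i=\sum_{k=1}^du_{ik}v_{ik}^T$. These $Pd$ neurons realize the tuple, and any further neurons are set to zero. ∎

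The same proof covers absolute value, with $2D_i-I$ in place of $D_i$ in the objective.

## D Proofs for Section 4

**Proof of Theorem 4.1.** Identity (4) holds for the denoising loss with $Q(u,\tau)=\frac12\|u-\Pi l\|_2^2$, and with $\bar s$ replaced by the mean of $s_\theta(x)-l$. The argument around (5) then bounds the loss of any network below by $\frac12\|Ay-\Pi l\|_2^2+\beta\|y\|_1$ for some $y$. Adding the coefficients of paired columns replaces $A$ by $A'$ without increasing the $\ell_1$ norm.

The resulting lasso has a minimizer because $\beta>0$. Apply (2) to it, choosing $c_0$ so that the mean output equals the mean label. All kinks belonging to $A'$ are data points, so this network attains the lasso value exactly. ∎

**Proof of Theorem 4.2.** By Appendix C.4, the output matrices of the networks are exactly the matrices $\sum_iD_iXW_i$. Both sides are therefore half the squared distance from $L$ to the same linear subspace. ∎
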